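\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}

\title{Quantitative Group Testing with Runlength Constraints:\\
Sharp Thresholds and the Price of Zero Error for Long Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\wgt}{\mathsf{wgt}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Peel}{\mathsf{Peel}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\begin{document}
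\maketitle

\begin{abstract}
In Quantitative Non-Adaptive Group Testing (QNAGT), each test reports how many of $k$ defectives among $n$ items it contains. Topological DNA storage requires at least $d$ zeros between any two ones in a column of the test matrix. Agarwal, Milenkovic, Pattabiraman and Ribeiro gave lower bounds for this problem and asked whether they are tight. We answer this question for $k\to\infty$, $k=o(n)$ and $d\le k(n/k)^{o(1)}$. Vanishing error has a sharp threshold at $t^*=k\log(n/k)/H(\Poi(k/(d+1)))$ tests, and zero error requires $\Theta(t^*)$ tests. If in addition $d/k\to\infty$, the optimal zero-error scheme has $(2+o(1))t^*$ tests. Thus the factor of two that random zero-error constructions lose against the counting bound is necessary for long runs. In this regime one polynomial-time decoder attains both thresholds. When $d=k(n/k)^{1/r+o(1)}$ for a constant $r>1$ with $2r\notin\Z$, the two thresholds are $\lfloor r\rfloor d$ and $\lfloor 2r\rfloor d$. Under a column weight bound $w$ alone, with $2\le w=o(\log(n/k))$, they are $kw(n/k)^{(1+o(1))/w}$ and $kw(n/k)^{(2+o(1))/w}$.
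\end{abstract}

\section{Introduction}\label{sec:intro}

Quantitative group testing goes back to the coin-weighing problems of S\"oderberg and Shapiro~\cite{SS63} and Lindstr\"om~\cite{Lin75}. One must identify $k$ defectives among $n$ items, using tests that are fixed in advance and that return the number of defectives they contain. For $k=n^\theta$ with $0<\theta<1$, a random defective set can be recovered from $(2+o(1))k\log(n/k)/\log k$ tests, which matches the counting bound~\cite{Dja75,GHKL19,FL20}. To recover \emph{every} defective set, the random coding argument has to separate all pairs of sets, and so it uses twice as many tests~\cite{DR81}. Counting the possible outcomes does not reveal whether this factor of two is needed.

Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} introduced a constrained version of the problem, motivated by DNA punch cards~\cite{Tab20}. Here the items are DNA registers, the tests are nicking sites, and two nicks on one register must be far apart. They obtained nearly optimal schemes for Boolean tests. Since the readout also supplies counts, they went on to prove lower bounds for runlength-constrained Quantitative Non-Adaptive Group Testing (QNAGT), and left the tightness of these bounds as an open problem.

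We solve that problem over a wide range of parameters, with the exact constant in the average case. For long runs we also find the exact constant in the zero-error setting. There the counting bound turns out to be unattainable, and random coding is optimal.

\subsection{Problem Setting and Basic Definitions}

A scheme is a binary $t\times n$ matrix $M$ whose rows are tests and whose columns are items. On input $x\in\{0,1\}^n$, the outcome is $Mx\in\Z^t$. All-$0$ rows are allowed, and they count towards $t$. The matrix is \emph{$d$-runlength} if any two $1$'s in a column have at least $d$ $0$'s between them. It is \emph{$w$-constrained} if every column has Hamming weight at most $w$. A $d$-runlength matrix is $w$-constrained for $w=\lceil t/(d+1)\rceil$.

In all asymptotic statements we assume that
\begin{equation}\label{eq:standing}
k\to\infty\quad\text{and}\quad k=o(n).
\end{equation}
Let $g(\lambda)=H(\Poi(\lambda))$ be the entropy of the Poisson distribution with mean $\lambda$, and set
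\begin{equation*}
L=\log\frac nk,\qquad \lambda=\frac{k}{d+1},\qquad
t^*=\frac{kL}{g(\lambda)},\qquad \rho=\frac{t^*}{d+1}.
\end{equation*}
The function $g$ is increasing and concave. It satisfies $g(\lambda)\sim\frac12\log\lambda$ as $\lambda\to\infty$, and $g(\lambda)\sim\lambda\log(1/\lambda)$ as $\lambda\to0$. Hence
\begin{equation}\label{eq:tstar}
t^*\sim\frac{2kL}{\log\lambda}\quad\text{if }d=o(k),\qquad\qquad
t^*\sim\frac{dL}{\log(d/k)}\quad\text{if }d/k\to\infty .
\end{equation}
We call these the regimes of \emph{short runs} and \emph{long runs}. Note that $\rho\to\infty$ exactly when $d\le k(n/k)^{o(1)}$.

\subsubsection{The zero-error setting}
A vector is $k$-sparse if its weight is at most $k$. The scheme $M$ is \emph{zero-error} if $x\mapsto Mx$ is injective on $k$-sparse binary vectors. We write $t_0=t_0(n,k,d)$ for the least number of tests in a $d$-runlength zero-error scheme.

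\subsubsection{Average-case setting}
Here $x$ is uniform among the vectors of weight $k$, the matrix may be random, and the decoder sees $M$ and $Mx$. We call $T$ the \emph{average-case threshold} if, for every fixed $\eps>0$, the least error probability of a $d$-runlength scheme tends to $0$ with $(1+\eps)T$ tests and stays bounded away from $0$ with $(1-\eps)T$ tests.

\subsection{Related Work}

The two lower bounds for runlength-constrained QNAGT in~\cite{AMPR20} are
\begin{equation}\label{eq:old}
t_0\ge\frac{2(1-\delta)k\log(1+n/k)}{\log(2\pi e\lambda+2)}
\qquad\text{and}\qquad
t_0=\Omega\left(\frac{dL}{\log(d^2/k)}\right),
\end{equation}
valid for $k\ge c_\delta\log n$ and for $d\ge2k$, respectively. The QNAGT construction in that paper is average-case and meets only a weight constraint, with $w\ge k^{1/2+\delta}$. Later work on runlength constraints~\cite{DDV22,DDRV24} concerns Boolean tests, as does the study of bounded column weights in~\cite{GGJZ19}.

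The closest precedent for our factor of two is due to D'yachkov, Polyanskii, Shchukin and Vorobyev~\cite{DPSV19}. They study the multiple-access channel of Chang and Wolf~\cite{CW81} that outputs the histogram of $k$ symbols from a $q$-ary alphabet. For \emph{fixed} $k$ and $q\to\infty$, they show that the zero-error rate is between $k/(2k-1)$ and $(k+1)/(2k)$ times the capacity. Their converse cuts each codeword in two and finds an even cycle in the resulting graph. In our setting this gives $\log d$ where $\log(d/k)$ is needed, so it is not sharp once $k$ grows like a power of $d$. Constant-weight binary codes for $k=2$ are studied in~\cite{SLSM23}.

Our converse is modeled on proofs of Feige's hypergraph Moore bound~\cite{Fei08}. That bound was proved up to logarithmic factors in~\cite{GKM22,HKM23,HKMMS25}, using the Kikuchi graphs of~\cite{WAM19}, and recently in full in~\cite{BKNPW26,SH26}. It produces a small set of columns that sum to zero modulo $2$. This is not enough here, because QNAGT fails only when there is a relation over $\Z$ with coefficients $\pm1$.

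\subsection{Our Contributions}

The main result is the following.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:standing}. In parts (a)--(c), assume also that $d\le k(n/k)^{o(1)}$.
\begin{enumerate}[label=(\alph*)]
\item The average-case threshold is $t^*$, and $t_0=\Theta(t^*)$.
\item If $d/k\to\infty$, then
\[
t_0=(2+o(1))\,t^*=(2+o(1))\,\frac{d\log(n/k)}{\log(d/k)}.
\]
\item If $d/k$ tends to a positive constant, then $\liminf t_0/t^*>1$. If $d=o(k)$, then $t_0\le(2+o(1))t^*$.
\item Let $d=k(n/k)^{1/r+o(1)}$ for a constant $r>1$. If $r\notin\Z$, the average-case threshold is $\lfloor r\rfloor d$. If $2r\notin\Z$, then $t_0=(1+o(1))\lfloor2r\rfloor d$.
\end{enumerate}
When $d/k\to\infty$, all these thresholds are attained with polynomial-time decoding. When $d/k$ tends to a positive constant, $(1+\eps)t^*$ tests allow polynomial-time average-case decoding for each fixed $\eps>0$.
\end{thm}

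We point out three consequences.
\begin{itemize}
\item \emph{Tightness of the earlier bounds:} The first bound in~\eqref{eq:old} has the right order for $d=O(k)$, and for $d=o(k)$ its constant is that of the average-case threshold. In the range of part (b), neither bound has the right order when $d/k=k^{o(1)}$.
\item \emph{Weight constraints:} If the only constraint is a column weight bound $w$ with $2\le w=o(L)$, then the ratio $t/(kw)$ is $(n/k)^{(1+o(1))/w}$ for vanishing error and $(n/k)^{(2+o(1))/w}$ for zero error (Theorem~\ref{thm:weight}).
\item \emph{Failure below the threshold:} In the range of part (b), every $d$-runlength scheme with $(2-\eps)t^*$ tests confuses two \emph{disjoint} sets of $(1-o(1))k$ items (Corollary~\ref{cor:disjoint}).
\end{itemize}
We do not determine the zero-error constant when $d=O(k)$, nor the thresholds at the jump points of part (d).

\subsection{Notation}

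Logarithms are natural, and entropies are in nats. We write $M_{\cdot j}$ for the $j$-th column of $M$, $\be_j$ for the $j$-th unit vector, and $\supp(x)$ and $\wgt(x)$ for the support and weight of $x$. A set of items \emph{touches} a row if one of its columns has a $1$ in that row. The notation $a\sim b$ means $a/b\to1$.

\section{Probabilistic Constructions of Runlength-Constrained Schemes}\label{sec:const}

A \emph{random $(q,w)$-block matrix} consists of $w$ blocks of $q$ rows. Each column has one $1$ in each block, and the positions of these $1$'s are independent and uniform. As in~\cite{DDV22}, we may place $d$ all-$0$ rows between consecutive blocks. This gives a $d$-runlength matrix with
\begin{equation}\label{eq:pad}
t=wq+(w-1)d.
\end{equation}
The following decoder combines $\mathsf{COMP}$~\cite{CCJS11} with unique-neighbor peeling, as used for expander codes~\cite{SS96}.

\vspace{4pt}\hrule\vspace{3pt}
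\noindent$\Peel(M,y)$
\vspace{3pt}\hrule\vspace{3pt}
\begin{enumerate}
\item Let $\cL$ be the set of items $j$ with $\supp(M_{\cdot j})\subseteq\supp(y)$. Set $\hat x\gets0$.
\item If $\cL$ is empty, output $\hat x$. Otherwise find a row $i$ touched by exactly one item $j\in\cL$, and fail if there is none.
\item Set $\hat x_j\gets y_i$ and $y\gets y-\hat x_jM_{\cdot j}$. Remove $j$ from $\cL$ and return to step 2.
\end{enumerate}
\vspace{3pt}\hrule\vspace{4pt}

If $y=Mx$, the initial list contains all defectives, so any output of $\Peel$ is correct. Call a set of $m\ge2$ items \emph{crowded} if it touches at most $mw/2$ rows. If $\Peel$ fails on a block matrix, then every row touched by the remaining list is touched at least twice. The remaining list is therefore crowded.

\subsection{The Zero-Error Setting}

\begin{thm}\label{thm:zeconst}
Let $w\ge2$, and suppose that $\gamma=\frac{en}{2k}\left(\frac{8k}{q}\right)^{w/2}\le\frac12$. With probability at least $1-2\gamma^2$, a random $(q,w)$-block matrix satisfies $\Peel(M,Mx)=x$ for all $k$-sparse $x$.
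\end{thm}
\begin{proof}
The hypothesis implies $q>8k$. Fix $m\le2k$ items and expose their $mw$ $1$'s one at a time. Call a $1$ a \emph{repeat} if its row contains an earlier one. Each $1$ is a repeat with conditional probability at most $m/q$, and a crowded set has at least $mw/2$ repeats. The expected number of crowded sets of size at most $2k$ is therefore at most
\[
\sum_{m=2}^{2k}\left(\frac{en}{m}\right)^m2^{mw}\left(\frac mq\right)^{mw/2}
=\sum_{m=2}^{2k}\left[\frac{en}{m}\left(\frac{4m}{q}\right)^{w/2}\right]^m
\le\sum_{m\ge2}\gamma^m\le2\gamma^2.
\]
Here we used that the bracket is nondecreasing in $m$ for $w\ge2$.

Suppose there is no such set. The list $\cL$ touches at most $kw$ rows, so any $2k$ of its items would form a crowded set. Hence $|\cL|<2k$. It follows that $\cL$ has no crowded subset, and $\Peel$ succeeds.
\end{proof}

\subsection{Average-Case Setting}

For a single defective set, the same decoder needs about half as many blocks.

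\begin{thm}\label{thm:avglong}
Let $w\ge2$, and suppose that $\gamma=\frac nk\left(\frac{16k}{q}\right)^w\to0$. For each $x$ of weight $k$, a random $(q,w)$-block matrix satisfies $\Peel(M,Mx)=x$ with probability $1-O(\gamma)$.
\end{thm}
\begin{proof}
Let $\eta=(n/k)(k/q)^w=16^{-w}\gamma$. The expected number of non-defectives in $\cL$ is at most $k\eta$. So $|\cL|\le2k$, except with probability at most $\eta$.

Fix a set $\cU$ of $m\le2k$ items, $j$ of which are non-defective. Expose the columns of the defectives in $\cU$, then those of the other defectives, and then the rest of $\cU$. Define repeats with respect to the $1$'s of $\cU$ only. If $\cU$ is crowded, its repeats form one of at most $2^{mw}$ patterns, each of some size $a\ge mw/2\ge m$. Each prescribed repeat has conditional probability at most $(m/k)(k/q)$. For $\cU\subseteq\cL$ to hold, every other $1$ of a non-defective in $\cU$ must land in a row touched by the defectives, which has conditional probability at most $k/q$. Also $(m/k)^a\le2^{mw}(m/2k)^m$. Therefore
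\[
\mathbf{P}\{\cU\text{ is crowded and }\cU\subseteq\cL\}
\le4^{mw}\left(\frac{m}{2k}\right)^m\left(\frac kq\right)^{w\max(j,m/2)}.
\]
There are at most $k^m(n/k)^j/(j!\,(m-j)!)$ such sets $\cU$, and $(n/k)^j(k/q)^{w\max(j,m/2)}\le\eta^{m/2}$. Summing over $j$ gives at most
\[
4^{mw}\left(\frac{m}{2k}\right)^m\frac{(2k)^m}{m!}\,\eta^{m/2}\le(e\sqrt\gamma)^m.
\]
The sum of these terms over $m\ge2$ is $O(\gamma)$.
\end{proof}

When $d$ and $k$ are comparable, the padding in~\eqref{eq:pad} loses a constant factor. We avoid this loss by interleaving many small schemes, and we use Theorem~\ref{thm:zeconst} to recover the few defectives that they miss. Decoding small groups of defectives separately is also the basis of~\cite{KKHNS19}.

\begin{thm}\label{thm:avgmid}
Suppose that $\lambda\to\lambda_0\in(0,\infty)$. For every fixed $\eps>0$, there is a $d$-runlength scheme with at most $(1+\eps)t^*$ tests, vanishing error probability, and a polynomial-time decoder.
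\end{thm}
\begin{proof}
Fix a small constant $\delta>0$, and then a large constant $q$. Let $V_1,V_2,\dots$ be independent uniform unit vectors in $\Z^q$, and let $H_j=H(V_1+\dots+V_j)$. The increment $H_{j+1}-H_j=I(V_1;V_1+\dots+V_{j+1})$ is nonnegative, and it is nonincreasing by data processing. So $H_j$ is nondecreasing and concave in $j$, with $H_0=0$.

Set $s=\lceil(1+\delta)\lambda_0q\rceil$. A sum of $J\sim\Poi(\lambda_0q)$ of the $V_i$ has independent $\Poi(\lambda_0)$ coordinates, and it determines $J$. By Jensen's inequality,
\begin{equation}\label{eq:poisson}
qg(\lambda_0)=H(J)+\E H_J\le O(\log q)+H_s .
\end{equation}

Split the items as evenly as possible into $b=\lceil d/q\rceil+1$ classes. Each class has $O(n/k)$ items. Give each class its own rows, forming a random $(q,w)$-block matrix with $w=\lceil(1+\delta)sL/H_s\rceil$. List the first blocks of all classes, then the second blocks in the same order, and so on. Consecutive blocks of a class have $(b-1)q\ge d$ rows between them, so the matrix is $d$-runlength. By~\eqref{eq:poisson}, it has $bqw\le(1+\delta)^3t^*$ rows when $q$ and $n$ are large.

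The sum of the outcomes in one block is the number of defectives in its class. If that number is at most $s$, the decoder tries all subsets of the class of that size. It \emph{resolves} the class if exactly one subset matches the outcomes. This takes polynomial time and never gives a wrong answer.

Consider a class with at most $s$ defectives. A competing subset replaces some $j\ge1$ defectives by $j$ non-defectives with the same column sum. By the law of large numbers over the $w$ blocks, the column sum of these $j$ defectives is, with probability $1-o(1)$, a value of probability $e^{-w(H_j+o(1))}$. This holds simultaneously for the at most $2^s$ subsets of the defectives. Since $H_j\ge jH_s/s$, a competitor then exists with conditional probability at most
\[
2^s\max_{1\le j\le s}e^{j(L+O(1))-w(H_j+o(1))}=o(1).
\]
So, with probability $1-o(1)$, the unresolved classes of this kind contain $o(k)$ defectives.

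Let $F$ be the number of defectives in classes with more than $s$ defectives. For a given defective, the number of other defectives in its class is hypergeometric, with mean $(1+o(1))\lambda_0q$ and variance at most its mean. Chebyshev's inequality gives $\E F\le\delta k/2$ for large $q$. Exchanging a defective for another item changes $F$ by at most $s+1$. By the bounded differences inequality for sampling without replacement, $F=\E F+o(k)$ with probability $1-o(1)$. Altogether, with probability $1-o(1)$ at most $\delta k$ defectives remain unidentified.

Finally, append $d$ all-$0$ rows and a padded matrix from Theorem~\ref{thm:zeconst} for $\lceil\delta k\rceil$ defectives. We may take blocks of size $d$ and $\lceil3L/\log(1/(8\delta\lambda_0))\rceil$ blocks. This adds $O(t^*/\log(1/\delta))$ rows, with a constant that depends only on $\lambda_0$. The decoder subtracts the known defectives from the new outcomes and runs $\Peel$. Taking $\delta$ small completes the proof.
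\end{proof}

\subsection{Short Runs}

For short runs, one union bound covers both error settings.

\begin{thm}\label{thm:short}
Suppose that $\lambda\to\infty$, and fix $\eps>0$. There are $d$-runlength schemes with vanishing error and $(1+\eps+o(1))t^*$ tests, and with zero error and $(2+\eps+o(1))t^*$ tests.
\end{thm}
\begin{proof}
Let $c=1$ for vanishing error and $c=2$ for zero error. Take a random $(q,w)$-block matrix with
\[
q=\lceil(d+1)\log\lambda\rceil,\qquad A=\frac kq,\qquad
w=\left\lceil\frac{2(c+\eps)AL}{\log(\pi A)}\right\rceil .
\]
Then $q\to\infty$, $d=o(q)$ and $\log A\sim\log\lambda$. By~\eqref{eq:tstar} and~\eqref{eq:pad}, we have $t\sim(c+\eps)t^*$.

Sets of different sizes have different column sums. Two disjoint $j$-sets have the same sum with probability at most $\kappa_j^w$, where $\kappa_j$ is the largest point mass of a sum of $j$ independent uniform unit vectors in $\Z^q$. The number of pairs of $j$-sets that must be separated is at most $\binom kj\binom nj$ if $c=1$, and at most $\binom nj^2$ if $c=2$. In both cases it is at most $\exp(j[cL+2\log(ek/j)])$. It suffices to show that, for large $n$ and $1\le j\le k$,
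\begin{equation}\label{eq:need}
\frac wj\log\frac1{\kappa_j}\ge\left(c+\frac\eps2\right)L+2\log\frac{ek}{j},
\end{equation}
since the failure probability is then at most $\sum_{j\ge1}e^{-\eps jL/2}=o(1)$.

If $j<q$, then $\kappa_j=j!/q^j\le((j+1)/2q)^j$. So the left side of~\eqref{eq:need} is at least $\frac w2\log(2q/j)$. The right side is $O(L+\log A)+2\log(q/j)$, and $w/(L+\log A)\to\infty$. This proves~\eqref{eq:need} for $j<q$.

If $j\ge q$, put $\alpha=j/q\in[1,A]$ and $a=\lfloor\alpha\rfloor$. Convolution does not increase the largest point mass, so Stirling's bounds give
\[
\kappa_j\le\kappa_{aq}=\frac{(aq)!}{q^{aq}(a!)^q}\le e\sqrt{aq}\,(2\pi a)^{-q/2}.
\]
Thus $\log(1/\kappa_j)\ge(1-o(1))\frac q2\log(\pi\alpha)$, uniformly in $j$. The function $\alpha^{-9/10}\log(\pi\alpha)$ is decreasing for $\alpha\ge1$. The left side of~\eqref{eq:need} is therefore at least
\[
(c+\eps-o(1))L\,\frac{A\log(\pi\alpha)}{\alpha\log(\pi A)}
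\ge(c+\eps-o(1))L\left(\frac kj\right)^{1/10}
\ge(c+\eps-o(1))L\left(1+\frac1{10}\log\frac kj\right).
\]
Since $L\to\infty$, this proves~\eqref{eq:need}.
\end{proof}

\section{Lower Bounds for Constrained Schemes}\label{sec:lb}

The bounds of this section apply to all $w$-constrained matrices.

\subsection{Zero-Error Setting}

The counting bound places all sums of $k$ columns in a small subset of $\Z^t$. We choose a much smaller subset, and show that many walks which alternately add and subtract columns never leave it. This is analogous to counting rainbow walks in a Kikuchi graph~\cite{GKM22,HKMMS25}, and to the use of small sets with large eigenvalue in~\cite{NS09}.

\begin{defn}[Moves and edges]
Fix some disjoint sets of items, called \emph{groups}. A \emph{move of size $1$} is a vector $\be_j$ with $j$ in a group. A \emph{move of size $2$} is a vector $\be_j-\be_{j'}$ with $j\ne j'$ in the same group. Given a probability mass function $P$ on $\Z^t$ and $\Lambda>0$, let $\cY=\{y:P(y)\ge e^{-\Lambda}\}$. An \emph{edge} is a pair $(y,z)$ such that $z$ is a move and both the \emph{left end} $y$ and the \emph{right end} $y+Mz$ lie in $\cY$. Its \emph{mass} is $\min(P(y),P(y+Mz))$.
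\end{defn}

\begin{lem}\label{lem:walk}
Let $M$ be zero-error for $k\ge2$ defectives. Let $\cE$ be a set of edges whose moves all have the same size $\ell\in\{1,2\}$. Suppose that at most $B$ edges from any one group share a left end, and that at most $B$ share a right end. Then the total mass $W$ of $\cE$ satisfies
\[
W\le4Bk\,e^{\Lambda/k}\quad\text{if }\ell=1,\qquad\qquad
W\le8Bk\,e^{3\Lambda/k}\quad\text{if }\ell=2 .
\]
\end{lem}
\begin{proof}
Assume $W>0$, and view $\cE$ as a bipartite multigraph on two copies of $\cY$. Repeatedly delete a vertex whose current degree is less than $W/2$. Deleting a copy of $y$ removes edges of total mass less than $P(y)W/2$. Deleting all vertices would thus remove mass less than $W$, which is impossible. So a nonempty subgraph of minimum degree at least $W/2$ remains. Each of its vertices meets edges from at least $D=\lceil W/(2B)\rceil$ groups.

Let $m=\lfloor k/\ell\rfloor$. We claim that
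\begin{equation}\label{eq:D}
D\le m\,(2^ke^\Lambda)^{1/m}.
\end{equation}
This is clear if $D<m$, so let $D\ge m$. Fix a left vertex $y_0$ of the subgraph. At least $D(D-1)\cdots(D-m+1)$ walks of length $m$ start at $y_0$ and use $m$ different groups. A walk with moves $z_1,\dots,z_m$ ends at
\[
y_0+Mz\in\cY,\qquad\text{where } z=z_1-z_2+z_3-\cdots\in\{0,\pm1\}^n.
\]
Restricting $z$ to the groups recovers the signed moves up to their order. Hence at least $\binom Dm$ different vectors $z$ arise. They all have the same number $a$ of $+1$'s and the same number $a'$ of $-1$'s, and $a+a'=\ell m\le k$.

Each such $z$ agrees on its support with a uniform $\sigma\in\{\pm1\}^n$ with probability at least $2^{-k}$. Fix a $\sigma$ that agrees with at least $2^{-k}\binom Dm$ of them. If $z\ne z'$ both agree with $\sigma$, then $z-z'$ has entries in $\{0,\pm1\}$, with at most $a+a'\le k$ entries of each sign. It is thus the difference of two distinct $k$-sparse binary vectors, and $Mz\ne Mz'$. Consequently
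\[
2^{-k}(D/m)^m\le2^{-k}\binom Dm\le|\cY|\le e^\Lambda,
\]
which proves~\eqref{eq:D}. The lemma follows from $W\le2BD$, using $k/3\le m\le k/2$ when $\ell=2$.
\end{proof}

Call a probability mass function $p$ \emph{admissible} if it is symmetric about $0$ and its support is $\{-R,\dots,R\}$ for some $R\ge1$. Define
\[
\beta(p)=\sum_v\sqrt{p(v)p(v+1)}\in(0,1],\qquad
\xi(p)=\max_{|v|\le R}\log\frac1{p(v)} .
\]

\begin{thm}\label{thm:dither}
For every admissible $p$, every $w$-constrained zero-error scheme with $k\ge2$ satisfies
\[
\log\frac{n}{8k}\le\frac{k+1}{k^2}\,tH(p)+w\log\frac1{\beta(p)}
+\xi(p)\left(1+\sqrt w+\frac wk\right).
\]
\end{thm}
\begin{proof}
We drop $p$ from the notation. Let $P=p^{\otimes t}$ and $\Lambda=(1+1/k)tH+(k+w)\xi$. Make each item a group, and take all edges with moves of size $1$, so that $B=1$.

Fix a column $c=M_{\cdot j}$, and draw $Y$ from
\[
Q(y)=\beta^{-\wgt(c)}\sqrt{P(y)P(y+c)} .
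\]
This is a product distribution. Outside $\supp(c)$, its coordinates have law $p$. On $\supp(c)$, their law is invariant under $v\mapsto-1-v$, and this map changes the sign of $\log(p(v+1)/p(v))$. Hence $\Delta=\log(P(Y+c)/P(Y))$ has mean $0$ and variance at most $w\xi^2$. The sum $S=\sum_{i\notin\supp(c)}\log(1/p(Y_i))$ has mean at most $tH$ and variance at most $t\xi H$. By Chebyshev's inequality, with probability at least $1/2$ we have both
\[
|\Delta|\le2\xi\sqrt w\qquad\text{and}\qquad
S\le tH+2\sqrt{t\xi H}\le(1+1/k)tH+k\xi .
\]
On this event $Y$ and $Y+c$ lie in $\cY$, and the edge $(Y,\be_j)$ has mass $\beta^{\wgt(c)}Q(Y)e^{-|\Delta|/2}$. Summing over these values of $Y$ and over all columns gives $W\ge\frac n2\beta^we^{-\xi\sqrt w}$. Now apply Lemma~\ref{lem:walk}.
\end{proof}

We can now prove the main lower bound. For large $w$ it follows from Theorem~\ref{thm:dither}. For bounded $w$ the term $\xi\sqrt w$ is too large, and we use moves of size $2$ instead. The grouping in that case is the hypergraph decomposition of~\cite{GKM22,HKM23}, and the pruning step follows the edge deletion of~\cite{HKM23}.

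\begin{thm}\label{thm:zelb}
Let $k\to\infty$ and $u\to\infty$, and let $w\ge2$ be an integer that may vary with $n$. Every $w$-constrained zero-error scheme with $t\le kwu$ tests satisfies
\[
\log\frac nk\le\left(\frac12+o(1)\right)w\log u .
\]
\end{thm}
\begin{proof}
Let $\mu=1/(u\log u)$, and define $p(\pm1)=\mu$ and $p(0)=1-2\mu$. For large $u$,
\[
H(p)=O(1/u),\qquad \beta(p)\ge\sqrt\mu,\qquad \xi(p)=\log(1/\mu)\sim\log u .
\]
By passing to subsequences, we may assume that $w\to\infty$ or that $w$ is constant. If $w\to\infty$, the three terms in Theorem~\ref{thm:dither} are $O(w)$, at most $(\frac12+o(1))w\log u$, and $o(w\log u)$. This proves the claim.

Now let $w$ be constant. By adding $w$ rows, we can make every column have weight exactly $w$. The scheme remains zero-error, so its columns are distinct. We now have $t\le2kwu$, and hence $tH(p)=O(k)$ and $t\mu\le k$ for large $u$.

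\emph{Forming the groups.} Let $\tau_s=\lceil\mu^{s-w/2}\rceil+1$ for $1\le s\le w$, and note that $\tau_s=2$ for $s\ge w/2$. Consider $s=w-1,\dots,1$ in turn. As long as some set of $s$ rows lies in the supports of $\tau_s$ ungrouped columns, make these $\tau_s$ columns a group of \emph{level} $s$, and call the $s$ rows its \emph{core}. Higher levels are exhausted first, and the columns are distinct. So every group of level $s$ has the following property.
\begin{quote}
$(\ast)$ The core together with any $i\le w-s$ further rows lies in the supports of at most $\tau_{s+i}$ members, and of strictly fewer if $i\ge1$.
\end{quote}
At most $t\tau_1\le3t\mu^{1-w/2}\le3k\mu^{-w/2}$ columns remain ungrouped. If $n\le6k\mu^{-w/2}$, we are done. Otherwise some level $s$ contains at least $n/(2w)$ columns, and we keep only the groups of that level.

Call two members of a group \emph{partners} if their supports meet exactly in the core. If $s\ge w/2$, each group has two members, and they are partners by $(\ast)$. If $s<w/2$, then by $(\ast)$ each member has at most $w\tau_{s+1}=o(\tau_s)$ non-partners in its group. In both cases there are at least $n\tau_s/(4w)$ ordered pairs of partners.

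\emph{Choosing the edges.} Put $a=w-s$ and $h=\lfloor a/2\rfloor$. Since $s\ge1$, we have $s+h\ge w/2$. Say that a member of a group is \emph{visible} at $y\in\Z^t$ if $y$ is nonzero in at least $h$ of its non-core rows. Let
\[
P=p^{\otimes t},\qquad \Lambda=4tH(p)+2w\log(1/\mu),\qquad C=24\cdot8^w.
\]

Fix an ordered pair of partners $(j,j')$. The vector $v=M(\be_j-\be_{j'})$ has $2a$ nonzero entries. Let $\cI$ consist of $h$ non-core rows of $j$ and $a-h$ non-core rows of $j'$, and let $\cI'=\supp(v)\setminus\cI$. Draw $Y$ from $P$, conditioned on $Y=-v$ on $\cI$ and $Y=0$ on $\cI'$. The conditioning event has probability $\mu^a(1-2\mu)^a\ge\mu^a/2$. The vector $Y+v$ vanishes on $\cI$ and equals $v$ on $\cI'$. Hence $P(Y+v)=P(Y)$, and both $j$ and $j'$ are visible at $Y$ and at $Y+v$.

We bound the expected number of members of this group that are visible at $Y$. A visible member has a set of $h$ non-core rows inside $\supp(Y)$. This set meets $\cI$ in a set $\cJ$ of some size $i\le h$, and its other $h-i$ rows lie outside $\supp(v)$. There are at most $2^w$ choices of $\cJ$, then at most $\tau_{s+i}$ choices of the member by $(\ast)$, and then at most $2^w$ choices of the other rows. These rows are all nonzero with probability $(2\mu)^{h-i}$. So the expectation is at most
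\[
4^w\max_{0\le i\le h}\tau_{s+i}(2\mu)^{h-i}\le8^w\left(\mu^{s+h-w/2}+2\right)\le3\cdot8^w .
\]
The same bound holds at $Y+v$, with $\cI'$ in place of $\cI$. By Markov's inequality, the following hold together with probability at least $1-\frac18-\frac18-\frac14=\frac12$:
\begin{itemize}
\item at most $C$ members of the group are visible at $Y$, and at most $C$ are visible at $Y+v$;
\item $\sum_{i\notin\supp(v)}\log(1/p(Y_i))\le4tH(p)$, which implies that $Y$ and $Y+v$ lie in $\cY$.
\end{itemize}
For each value $y$ of $Y$ with these properties, put the edge $(y,\be_j-\be_{j'})$ in $\cE$.

\emph{Counting.} Each ordered pair of partners contributes mass at least $\mu^a/4$. Therefore
\[
W\ge\frac{n\tau_s\mu^{w-s}}{16w}\ge\frac{n\mu^{w/2}}{16w}.
\]
At either end of an edge, both of its items are among the at most $C$ visible members of its group. So Lemma~\ref{lem:walk} applies with $\ell=2$ and $B=C^2$. Since $tH(p)=O(k)$, it gives
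\[
\log\frac nk\le\left(\frac w2+\frac{6w}{k}\right)\log\frac1\mu+O(1).
\]
As $k\to\infty$, this completes the proof.
\end{proof}

For $d=\Theta(k)$, we will combine Theorem~\ref{thm:dither} with the following estimate.

\begin{lem}\label{lem:gap}
For every $\lambda>0$, some admissible $p$ satisfies $\Phi_\lambda(p):=H(p)+\lambda\log(1/\beta(p))<g(\lambda)$.
\end{lem}
\begin{proof}
For $Z\sim\Poi(\lambda)$, we have $g(\lambda)=\lambda\log(e/\lambda)+\E\log Z!$. Keeping only the terms with $Z\le10$ gives $g(1/2)>0.927$ and $g(3/2)>1.539$.

If $\lambda\le1/2$, take $R=1$ and $p(\pm1)=\lambda/10$. Then $H(p)\le\frac\lambda5\log(10e/\lambda)$ and $\beta(p)^2\ge0.36\lambda$. Hence
\[
\Phi_\lambda(p)\le\lambda\,(0.7\log(1/\lambda)+1.18)<\lambda\log(e/\lambda)\le g(\lambda).
\]

If $1/2\le\lambda\le3/2$, take $R=1$ and $p(\pm1)=1/10$. Then $\Phi_\lambda(p)\le0.64+0.57\lambda$. This line lies below $g$ at both endpoints, and hence on the whole interval by concavity.

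If $\lambda\ge3/2$, take $p(v)=e^{-av^2}/N(a)$ on $\Z$, where $a=2/\lambda$ and $N(a)$ is the normalizing sum. It suffices to treat this $p$, because its normalized truncations are admissible and their values of $H$ and $\beta$ converge to those of $p$. Let $\eta=2\sum_{m\ge1}e^{-\pi^2m^2/a}$, so that $\eta\le0.0013$ and $\lambda\eta\le0.002$. Poisson summation gives
\[
N(a)=\sqrt{\pi/a}\,(1+\eta),\qquad
\beta(p)=\frac{e^{-a/4}}{N(a)}\sum_ve^{-a(v+1/2)^2}\ge e^{-a/4}\,\frac{1-\eta}{1+\eta}.
\]
Since $\eta$ increases with $a$, we have $H(p)=\log N(a)-aN'(a)/N(a)\le\log N(a)+\frac12$. Therefore
\[
\Phi_\lambda(p)\le\tfrac12\log(\pi\lambda/2)+1+\eta+2.01\lambda\eta<\tfrac12\log\lambda+1.232 .
\]
To bound $g$ from below, we use the standard inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ and then Cauchy--Schwarz:
\[
\lambda g'(\lambda)=\E\left[Z\log\frac Z\lambda\right]
\ge\frac32\,\E\frac{(Z-\lambda)^2}{Z+2\lambda}
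\ge\frac32\cdot\frac{\lambda^2}{\E[(Z-\lambda)^2(Z+2\lambda)]}
=\frac{\lambda}{2(\lambda+1/3)} .
\]
Integrating from $3/2$ gives $g(\lambda)\ge1.539+\frac12\log(6\lambda/11)>\frac12\log\lambda+1.235$.
\end{proof}

\subsection{Average-Case Setting}

We follow the entropy argument of~\cite{Lin75,AMPR20}, with the following bound in place of their Gaussian estimate.

\begin{lem}[\cite{Joh07}]\label{lem:ulc}
Let $Y$ be a nonnegative integer-valued random variable. If the sequence $j!\,\mathbf{P}\{Y=j\}$ is log-concave and has no internal zeros, then $H(Y)\le g(\E Y)$.
\end{lem}

\begin{thm}\label{thm:avglb}
Every $w$-constrained scheme with at most $t$ tests and average error probability $\delta$ satisfies
\[
(1-\delta)kL\le\log2+t\,g(kw/t).
\]
\end{thm}
\begin{proof}
Add all-$0$ rows so that there are exactly $t$ tests. Fix the matrix, let $X$ be uniform of weight $k$, and let $Y=MX$. If row $i$ has weight $\ell_i$, then $\E Y_i=k\ell_i/n$. Moreover, $j!\,\mathbf{P}\{Y_i=j\}$ is proportional to
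\[
\frac1{(\ell_i-j)!\,(k-j)!\,(n-\ell_i-k+j)!},
\]
which is log-concave in $j$ and supported on an interval. Since $\sum_i\ell_i\le nw$, Lemma~\ref{lem:ulc} and the concavity of $g$ give
\[
H(Y)\le\sum_{i=1}^tg(k\ell_i/n)\le t\,g(kw/t).
\]
This holds for every fixing of the matrix. The claim follows from Fano's inequality and $\log\binom nk\ge kL$.
\end{proof}

\section{Thresholds for Constrained Quantitative Group Testing}\label{sec:thresholds}

\subsection{Runlength Constraints}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By passing to subsequences, we may assume that $\lambda$ converges in $[0,\infty]$. Recall that $\rho\to\infty$ in parts (a)--(c). In part (d), we have $\lambda\to0$ and $\rho\to r$.

\emph{Upper bounds.} If $\lambda\to\infty$, use Theorem~\ref{thm:short}. If $\lambda\to\lambda_0\in(0,\infty)$, use Theorem~\ref{thm:avgmid} for the average case. For zero error, Theorem~\ref{thm:zeconst} with $q=32k$ and $w=O(L)$ gives $t_0=O(kL)=O(t^*)$.

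If $\lambda\to0$, let $q=\lceil d/\log(1/\lambda)\rceil$. Then $q=o(d)$ and $\log(q/16k)\sim\log(1/\lambda)\sim L/\rho$. Any integer $w\ge\max(2,(c+\eps)\rho)$ makes $\gamma\to0$ in Theorem~\ref{thm:avglong} when $c=1$, and in Theorem~\ref{thm:zeconst} when $c=2$. By~\eqref{eq:pad}, the scheme has $(1+o(1))(w-1)d$ tests. In parts (a) and (b), take $w=\lceil(c+\eps)\rho\rceil$. In part (d), take $w=\lfloor cr\rfloor+1$. In each case the decoder is $\Peel$, which runs in polynomial time.

\emph{Average-case lower bounds.} A $d$-runlength scheme with at most $w(d+1)$ tests is $w$-constrained. By Theorem~\ref{thm:avglb}, its success probability is at most
\[
\frac{\log2+w(d+1)g(\lambda)}{kL}=\frac w\rho+o(1).
\]
Take $w=\lceil(1-\eps)\rho\rceil$ in part (a) and $w=\lfloor r\rfloor$ in part (d). This also shows that $t_0\ge(1-o(1))t^*$ in part (a).

\emph{Zero-error lower bounds.} Suppose that $\lambda\to0$ and that $t_0\le w(d+1)$ for an integer $w\ge2$. Theorem~\ref{thm:zelb} with $u=1/\lambda$ gives $w\ge(2-o(1))\rho$. In part (b), the choice $w=\lceil t_0/(d+1)\rceil$ yields $t_0\ge(2-o(1))t^*$. In part (d), the value $w=\lfloor2r\rfloor<2r$ is ruled out, so $t_0>\lfloor2r\rfloor d$ for large $n$.

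Finally, let $\lambda\to\lambda_0\in(0,\infty)$. Then $w=\lceil t_0/(d+1)\rceil\sim\lambda_0t_0/k\to\infty$. For each fixed admissible $p$, Theorem~\ref{thm:dither} gives $kL\le(1+o(1))\,t_0\,\Phi_{\lambda_0}(p)$. With $p$ as in Lemma~\ref{lem:gap}, we obtain $\liminf t_0/t^*\ge g(\lambda_0)/\Phi_{\lambda_0}(p)>1$.
\end{IEEEproof}

Below the zero-error threshold, even approximate recovery fails in the worst case.

\begin{cor}\label{cor:disjoint}
In the setting of Theorem~\ref{thm:main}(b), fix $\eps\in(0,1)$. Every $d$-runlength matrix with at most $(2-\eps)t^*$ rows gives the same outcome on two disjoint sets of equal size $(1-o(1))k\le k$.
\end{cor}
\begin{proof}
Append an all-$1$ row, so that sets with equal outcomes have equal sizes. The new matrix is $w$-constrained and has at most $w(d+1)$ rows, where $w=\lceil(2-\eps)\rho\rceil+1$. Let $k'=\lceil k/\min(\sqrt k,\log(1/\lambda))\rceil$ and $u=(d+1)/k'$. Then $k'\to\infty$, $k'=o(k)$ and $\log u\sim\log(1/\lambda)$. By Theorem~\ref{thm:zelb}, for large $n$ no $n-2k$ columns form a zero-error scheme for $k'$ defectives. So any $n-2k$ columns contain two disjoint nonempty sets of the same size, at most $k'$, with equal sums. Choose such pairs one after another, on unused columns, until each of the two unions has more than $k-k'$ items.
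\end{proof}

\subsection{Weight Constraints}

When the column weight is prescribed, the factor of two appears in the exponent.

\begin{thm}\label{thm:weight}
Assume~\eqref{eq:standing}, and let $2\le w=o(\log(n/k))$. The number of tests that is necessary and sufficient for a $w$-constrained scheme is
\[
kw\left(\frac nk\right)^{(1+o(1))/w}\ \text{ for vanishing error},\qquad
kw\left(\frac nk\right)^{(2+o(1))/w}\ \text{ for zero error}.
\]
Both are attained with polynomial-time decoding.
\end{thm}
\begin{proof}
Let $c=1$ for vanishing error and $c=2$ for zero error, and fix $\eps\in(0,1)$. With $q=\lceil16k(n/k)^{(c+\eps)/w}\rceil$, Theorems~\ref{thm:avglong} and~\ref{thm:zeconst} give schemes with $wq$ tests. The constant factor is $(n/k)^{o(1)/w}$, because $L/w\to\infty$.

Conversely, suppose that $t\le kwu$ with $u=\lceil(n/k)^{(c-\eps)/w}\rceil\to\infty$. Theorem~\ref{thm:avglb} for $c=1$, or Theorem~\ref{thm:zelb} for $c=2$, gives
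\[
L\le(1/c+o(1))\,w\log u=(1-\eps/c+o(1))L,
\]
which is a contradiction.
\end{proof}

For example, let $k=\sqrt n$ and allow four nicks per register. Then vanishing error takes $n^{5/8+o(1)}$ sites, while zero error takes $n^{3/4+o(1)}$.

\begin{thebibliography}{99}

\bibitem{SS63} S.~S\"oderberg and H.~S. Shapiro, ``A combinatory detection problem,'' \emph{Amer. Math. Monthly}, vol.~70, 1963.

\bibitem{Lin75} B.~Lindstr\"om, ``Determining subsets by unramified experiments,'' in \emph{A Survey of Statistical Design and Linear Models}. North-Holland, 1975.

\bibitem{Dja75} A.~G. Djackov, ``On a search model of false coins,'' in \emph{Topics in Information Theory}, Colloq. Math. Soc. J\'anos Bolyai, vol.~16, 1975.

\bibitem{GHKL19} O.~Gebhard, M.~Hahn-Klimroth, D.~Kaaser, and P.~Loick, ``Quantitative group testing in the sublinear regime,'' arXiv:1905.01458, 2019.

\bibitem{FL20} U.~Feige and A.~Lellouche, ``Quantitative group testing and the rank of random matrices,'' arXiv:2006.09074, 2020.

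\bibitem{DR81} A.~G. D'yachkov and V.~V. Rykov, ``On a coding model for a multiple-access adder channel,'' \emph{Probl. Inf. Transm.}, vol.~17, no.~2, 1981.

\bibitem{AMPR20} A.~Agarwal, O.~Milenkovic, S.~Pattabiraman, and J.~Ribeiro, ``Group testing with runlength constraints for topological molecular storage,'' in \emph{Proc. IEEE ISIT}, 2020, pp.~132--137. arXiv:2001.04577.

\bibitem{Tab20} S.~K. Tabatabaei \emph{et al.}, ``DNA punch cards for storing data on native DNA sequences via enzymatic nicking,'' \emph{Nature Commun.}, vol.~11, art.~1742, 2020.

\bibitem{DDV22} S.~Della Fiore, M.~Dalai, and U.~Vaccaro, ``Achievable rates and algorithms for group testing with runlength constraints,'' in \emph{Proc. IEEE ITW}, 2022. arXiv:2208.14066.

\bibitem{DDRV24} M.~Dalai, S.~Della Fiore, A.~A. Rescigno, and U.~Vaccaro, ``An efficient algorithm for group testing with runlength constraints,'' arXiv:2409.03491, 2024.

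\bibitem{GGJZ19} V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1708.03429.

\bibitem{DPSV19} A.~G. D'yachkov, N.~Polyanskii, V.~Shchukin, and I.~Vorobyev, ``Separable codes for the symmetric multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. arXiv:1701.06085.

\bibitem{CW81} S.-C. Chang and J.~K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{SLSM23} J.~Sima, Y.-H. Li, I.~Shomorony, and O.~Milenkovic, ``On constant-weight binary $B_2$-sequences,'' arXiv:2303.12990, 2023.

\bibitem{Fei08} U.~Feige, ``Small linear dependencies for binary vectors of low weight,'' in \emph{Building Bridges: Between Mathematics and Computer Science}. Springer, 2008.

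\bibitem{GKM22} V.~Guruswami, P.~K. Kothari, and P.~Manohar, ``Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random,'' in \emph{Proc. ACM STOC}, 2022.

\bibitem{HKM23} J.-T. Hsieh, P.~K. Kothari, and S.~Mohanty, ``A simple and sharper proof of the hypergraph Moore bound,'' in \emph{Proc. ACM-SIAM SODA}, 2023. arXiv:2207.10850.

\bibitem{HKMMS25} J.-T. Hsieh, P.~K. Kothari, S.~Mohanty, D.~Munh\'a Correia, and B.~Sudakov, ``Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs,'' \emph{Int. Math. Res. Not.}, 2025.

\bibitem{WAM19} A.~S. Wein, A.~El Alaoui, and C.~Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{Proc. IEEE FOCS}, 2019.

\bibitem{BKNPW26} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, ``The hypergraph Moore bound,'' arXiv:2607.14068, 2026.

\bibitem{SH26} A.~Schmidhuber and M.~B. Hastings, ``A spectral proof of the hypergraph Moore bound,'' arXiv:2607.26028, 2026.

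\bibitem{CCJS11} C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conf.}, 2011.

\bibitem{SS96} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{KKHNS19} E.~Karimi, F.~Kazemi, A.~Heidarzadeh, K.~R. Narayanan, and A.~Sprintson, ``Sparse graph codes for non-adaptive quantitative group testing,'' in \emph{Proc. IEEE ITW}, 2019.

\bibitem{NS09} M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, 2009.

\bibitem{Joh07} O.~Johnson, ``Log-concavity and the maximum entropy property of the Poisson distribution,'' \emph{Stochastic Process. Appl.}, vol.~117, 2007.

\end{thebibliography}
\end{document}
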